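# Determining Feasibility of Elementary Constraints That Are Stable Under Smooth Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present an algorithm for determining whether a system of equations and inequalities, built from elementary functions analytic on a box, has at least $k$ solutions in that box. Its answers are always correct. It terminates whenever the answer is unchanged by all perturbations that are small in the $C^r$ norm, for some $r$ that need not be known. We assume no constraint qualification, no relation between the numbers of equations and variables, and no number-theoretic conjecture. Earlier guarantees of this kind restricted the number of equations and required stability under all uniformly small continuous perturbations, which we show to be a strictly stronger requirement. The algorithm rests on an effective form of Artin approximation with inequalities: if the graph of such an elementary map lies in a semialgebraic set, then so does the graph of a $C^r$-close semialgebraic map of computably bounded complexity. We make no claim of practical efficiency.

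## 1. Introduction

This paper concerns the global solution of the following feasibility problem on $D=[-1,1]^n$:

$$
\begin{aligned}
&\text{Does some } x\in D \text{ satisfy}\\
&\quad c_i(x)\le 0\ \ (i\le m_1),\qquad c_i(x)=0\ \ (m_1<i\le m),\\
&\text{together with given rational linear constraints?}
\end{aligned}\tag{1.1}
$$

We take $c=(c_1,\dots,c_m)$ to be *elementary*. This means that it is given by expressions in the variables, rational numbers, the four arithmetic operations, exp, log, sin, cos, arctan and square roots. Denominators must be nonzero on $D$, and arguments of logarithms and square roots must be positive on $D$.

Path constraints in programs also involve strict inequalities and disjunctions, and one often wants to know whether a solution is unique. We therefore address a more general problem:

$$
\begin{aligned}
&\text{Given an elementary } c:D\to R^m,\text{ an integer } k\ge1,\\
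&\text{and a semialgebraic set } S\subseteq R^n\times R^m \text{ defined over the rationals,}\\
&\text{does } X(c)=\{x\in D:(x,c(x))\in S\}\text{ have at least } k \text{ points?}
\end{aligned}\tag{1.2}
$$

Schnabel [18] treated inequalities by minimizing a sequence of smooth functions indexed by a parameter $p$. Given global minimizers, his method stops at a finite $p$ unless the constraints are *exactly feasible*, that is, feasible but not strictly so. An equation written as two inequalities puts every feasible problem in this exceptional case, and he closed by asking for a better treatment of equations.

Some exception is to be expected. Polynomial problems are decidable [19], but the known procedures for the real exponential field [15], and even for testing whether an elementary constant is zero [17], depend on Schanuel's conjecture. The $\delta$-decision procedures of [13] always stop, but a positive answer certifies only a relaxed system. The aim is thus to give only correct answers and to confine the exception to borderline problems.

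The closest earlier work is that of Franek, Ratschan and Zgliczynski [11]. Their procedure stops if the answer survives all uniformly small continuous perturbations, provided there are no equations or at least as many equations as variables. They prove that this proviso cannot be removed for procedures that only evaluate the functions on intervals, and leave open what is possible when formulas are available. Franek and Krčál [10] decide such robustness for piecewise linear systems in further dimensions, and prove it undecidable in general.

Our main results are Theorems 2.2 and 3.2. The second solves (1.2) in all dimensions whenever the answer survives perturbations that are small *together with some finite number of their derivatives*. The first is the approximation theorem that makes this possible.

Section 2 presents the algorithm, and Section 3 proves its termination properties. Section 4 proves the approximation theorem. Section 5 compares classes of perturbations, and Section 6 lists remaining questions.

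We end this section by defining stability. Throughout, $\|g\|_r$ is the supremum of $|\partial_e^jg(x)|$ over $0\le j\le r$, real unit vectors $e$, and $x$ in the set under discussion, here $D$.

**Definition 1.1.** An instance of (1.2) is *$r$-stable with margin $\delta>0$* if its answer is unchanged when $c$ is replaced by any map $g$ that is $C^r$ near $D$ and satisfies $\|g-c\|_r\le\delta$. It is *stable* if this holds for some $r$ and $\delta$.

The set $S$, which contains the linear constraints, is not perturbed. By compactness, an infeasible instance of (1.1) is 0-stable. A feasible one is unstable precisely when it is a $C^\infty$ limit of infeasible smooth systems. When (1.1) has no equations, the unstable instances are Schnabel's exactly feasible ones.

## 2. The new algorithm: a semialgebraic replacement approach

To motivate the algorithm, consider (1.1) with $n=1$. A nonzero $c_i$ is a polynomial times an analytic function without zeros on $D$. Replacing the second factor by a close polynomial approximation changes no sign of $c_i$. So some polynomial system near $c$ has the same answer as $c$.

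We may be unable to find that system, since we may be unable to tell whether a zero of $c_1$ equals a zero of $c_2$. But if we can bound its degree, we can treat its coefficients as unknowns and ask whether *all* nearby systems of that degree have the same answer. This is a decidable question. We use the same idea in general, with the following substitute for degree.

**Definition 2.1.** A set has *complexity* at most $N$ if it is defined over the reals by a first-order formula of length at most $N$ in $+,\cdot,<,=,\exp,\arctan$. Arbitrary real constants are allowed, and each counts as one symbol. *Algebraic complexity* is defined in the same way without exp and arctan. The complexity of a map is that of its graph, and $\mathbb C$ is identified with $R^2$.

We use two published results.

**(T)** (Tarski [19].) Quantifiers can be effectively eliminated from formulas in $+,\cdot,<,=$. Such sentences with rational constants are decidable.

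**(B)** (Berarducci and Servi [3], applied to the Pfaffian functions exp and arctan.) The number of connected components of a set of complexity at most $N$ is bounded by a computable function of $N$.

Call a holomorphic map *real* if it is real at real points. Let $D_N$ be the set of points of $\mathbb C^n$ at distance less than $1/N$ from $D$.

**Theorem 2.2.** There is a computable function $K$ with the following property. Let $n,m\le N$, and let $c:D_N\to\mathbb C^m$ be real holomorphic, of complexity at most $N$, with $|c|\le N$. Let $Z\subseteq R^n\times R^m$ have algebraic complexity at most $N$ and contain $(x,c(x))$ for all $x\in D$. Then there is a map $g$, of class $C^N$ near $D$ and of algebraic complexity at most $K(N)$, such that

$$\|g-c\|_N\le 1/N,\qquad (x,g(x))\in Z\ \text{ for all } x\in D .$$

Algebraic approximation of analytic solutions of equations originates in the work of Artin [1]. Coste, Ruiz and Shiota [7] proved a global real version without effective bounds. Effective bounds are known for the local problem of matching Taylor coefficients (see [2]). Theorem 2.2 is both global and effective, and it permits inequalities. Its bound does not depend on how close the graph comes to the complement of $Z$.

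Given an instance of (1.2), complex interval arithmetic finds a neighborhood of $D$ on which every subexpression of $c$ is holomorphic, together with a bound there. The extension has computably bounded complexity, since sin and cos on a bounded interval are definable from arctan. Hence we can compute $N_0$ such that $c$ satisfies the hypotheses of Theorem 2.2 for all $N\ge N_0$. We enlarge $N_0$ to bound the algebraic complexity of

$$
\begin{aligned}
Z_1&=\{(x,z): x\in Y\Rightarrow (x,z)\in S\},\\
Z_2&=\{(x,z): (x,z)\in S\Rightarrow x\in Y\}
\end{aligned}\tag{2.1}
$$

for every set $Y\subset R^n$ of at most $k$ points.

**Algorithm 2.3.** An algorithm for problem (1.2).

1. $p:=1$.
2. Compute a rational polynomial map $c^{(p)}$ with $\|c^{(p)}-c\|_p\le1/p$. Let $\mathcal G_p$ be the set of maps $g$ that are $C^p$ near $D$, have algebraic complexity at most $K(\max(p,N_0))$, and satisfy $\|g-c^{(p)}\|_p\le2/p$.
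3. If $X(g)$ has at least $k$ points for every $g\in\mathcal G_p$, stop (yes).
   If $X(g)$ has fewer than $k$ points for every $g\in\mathcal G_p$, stop (no).
   Otherwise set $p:=p+1$ and go to step 2.

Step 2 can be carried out by enumerating polynomials and bounding the error by interval arithmetic. For step 3, there are finitely many formulas of a given length, apart from names of variables and values of constants. For each one, defining a member of $\mathcal G_p$ is a first-order condition on the constants, and so is having at least $k$ solutions. Both tests are therefore decidable by (T).

## 3. Termination properties of the new algorithm

We first show that the algorithm cannot give a wrong answer, even on an unstable instance.

**Lemma 3.1.** For every $p$, some $g\in\mathcal G_p$ gives the same answer to (1.2) as $c$.

*Proof:* If the answer is yes, let $Y$ consist of $k$ points of $X(c)$ and take $Z=Z_1$ in (2.1). Otherwise let $Y=X(c)$ and $Z=Z_2$. Theorem 2.2 with $N=\max(p,N_0)$ gives $g\in\mathcal G_p$. In the first case $X(g)\supseteq Y$, and in the second $X(g)\subseteq Y$. ∎

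Termination follows because $\mathcal G_p$ shrinks to $c$ in every $C^r$ norm.

**Theorem 3.2.** Any answer returned by Algorithm 2.3 is correct. If the instance is $r$-stable with margin $\delta$, the algorithm stops no later than the first $p\ge\max(r,3/\delta)$.

*Proof:* Correctness follows from Lemma 3.1. For $p\ge\max(r,3/\delta)$, every $g\in\mathcal G_p$ satisfies $\|g-c\|_r\le3/p\le\delta$. Thus one of the tests in step 3 succeeds. ∎

In global optimization with equality constraints, a valid upper bound requires a proof that a feasible point exists. Convergent bounds are available under regularity assumptions [12]. Theorem 3.2 shows that continuity of the optimal value is enough.

**Corollary 3.3.** Let $c,S$ be as in (1.2), let $\theta$ be a rational polynomial, and put $V(g)=\inf\{\theta(x,g(x)):x\in X(g)\}$. There is an algorithm that lists valid upper and lower bounds on $V(c)$. If $V$ is finite and continuous at $c$ in some $C^r$ norm, the bounds converge to $V(c)$.

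*Proof:* Interleave, over all rational $t$, the runs of Algorithm 2.3 with $k=1$ and the set $S\cap\{\theta\le t\}$. An answer yes proves $V(c)\le t$, and an answer no proves $V(c)\ge t$. Report the best bounds so far. Under the continuity assumption, every instance with $t\ne V(c)$ is stable. ∎

## 4. Construction of the semialgebraic constraints

We now prove Theorem 2.2. As in Artin's argument [1], Weierstrass division lowers the number of variables by one. The main difficulty is that a polynomial defining $Z$ may be extremely small along the whole graph of $c$, so that no approximation of bounded degree can be trusted to keep its sign. We divide each such polynomial by its unknown size, approximate the quotient, and recover the map from the quotients. Lemma 4.4 shows that the conditioning of this recovery does not depend on the unknown sizes.

Throughout, $n\le N$. A quantity is *controlled* if it is bounded by a computable function of $N$ alone. The letters $M,M_0$ denote positive integers computable from $N$, and $M$ may change from line to line. We write $B(q,\rho)$ and $U(q,\rho)$ for the open real and complex balls about a real point $q$. By Cauchy's estimate, a holomorphic function bounded by 1 on $U(q,\rho)$ is 1-Lipschitz on $U(q,\rho-1)$.

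The first lemma is a form of Cartwright's bound for multivalent functions (see [14]). We include a proof to exhibit the constant.

**Lemma 4.1.** If $f$ is holomorphic on $U(q,12)$ and has complexity at most $N$, then $\sup_{U(q,10)}|f|\le M\sup_{U(q,1)}|f|$.

*Proof:* By scaling and restricting to complex lines through $q$, we may assume that $f$ is a nonconstant function of one variable $t$, with $|f|\le1$ for $|t|\le1$. It takes each value at finitely many points of $|t|\le11$. By (B), their number has a controlled bound $\nu$.

Put $h=\log(1+\log^+|f|)$. Changing variables by $f$ gives

$$\int_{|t|<11}|\nabla h|^2\le 2\pi\nu\int_1^\infty\frac{d\rho}{\rho(1+\log\rho)^2}=2\pi\nu .$$

By Cauchy–Schwarz, $\int_{|t|<11}|\nabla h|\le49\sqrt\nu$. So $h$ varies by at most $49\sqrt\nu$ on some circle of radius between 10 and 11, and by at most $8\sqrt\nu$ on some radial segment from radius 1 to radius 11. Since $h=0$ on the unit disc, $h\le57\sqrt\nu$ on that circle. The maximum principle completes the proof. ∎

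The next lemma supplies a direction in which division is uniformly well conditioned.

**Lemma 4.2.** Let at most $N$ functions $G_j$ be given. Suppose each $G_j$ is a product of at most $N$ factors that are holomorphic and bounded by 1 on $U(q_j,8)$, and whose moduli have supremum at least $1/N$ on $U(q_j,2)$. Then there is a real unit vector $e$ such that, for all $j$ and all real $x$ with $|x-q_j|\le1$,

$$\max_{1/2\le s\le1}\ \min_{t\in\mathbb C,\ |t|=s}|G_j(x+te)|\ge1/M. \tag{4.1}$$

*Proof:* Translate each $q_j$ to 0, and pad with factors equal to 1 to obtain an $N\times N$ array. Let $\mathcal K$ be the set of arrays of holomorphic functions bounded by 2 on $U(0,7)$, whose moduli have supremum at least $1/(2N)$ on $U(0,2)$. It is compact by Montel's theorem. Let $\mu$ be the left side of (4.1), minimized over $j,x$ and then maximized over $e$. On $\mathcal K$, changing the factors by at most $\varepsilon$ on $U(0,2)$ changes $\mu$ by at most $N2^N\varepsilon$.

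The good directions lemma [9, Ch. 7] says that a set with empty interior, definable in an o-minimal structure, meets all lines of some fixed direction in finite sets. It applies to the real zeros of the $G_j$ in $|x|\le2$, because restricted analytic functions generate an o-minimal structure [8]. For that direction, no function $t\mapsto G_j(x+te)$ with $|x|\le 1$ vanishes identically. The left side of (4.1) is then positive and continuous in $x$. Hence $\mu$ is positive on $\mathcal K$, and has a positive minimum there.

To compute a bound, note that the Taylor polynomials of degree $d$ of the given factors have error at most $\varepsilon_d=8(7/8)^{d+1}$ on $U(0,7)$. Using (T), find $d$ such that $\varepsilon_d\le1/(2N)$ and $\mu\ge2N2^N\varepsilon_d$ for every array in $\mathcal K$ of polynomials of degree at most $d$. Such a $d$ exists because $\varepsilon_d\to0$. The given array then has $\mu\ge N2^N\varepsilon_d$. ∎

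We now perform the division. Write $x=(x',x_n)$.

**Lemma 4.3.** Let $f,G$ be real holomorphic on $U(q,8)$ and of complexity at most $N$, with $|f|\le N$ and $|G|\le1$. Suppose $G$ satisfies (4.1) with right side $1/N$ and with $e$ the last coordinate vector. Put $\delta=1/(80N)$. Then on $B(q,1)$ there is a function

$$f^*(x)=\sum_\beta\chi_\beta(x)\,b_\beta(x') \tag{4.2}$$

such that $|f^*-f|\le|G|$ and $\|f^*-f\|_N\le1/N$. Each $b_\beta$ is real holomorphic on a ball $U(q'_\beta,40\delta)\subseteq\mathbb C^{n-1}$. Each $\chi_\beta$ is $C^N$ and vanishes for $|x'-q'_\beta|\ge\delta$. The number of terms, $\sup|b_\beta|$, $\|\chi_\beta\|_N$, the complexity of $b_\beta$ and the algebraic complexity of $\chi_\beta$ are controlled.

*Proof:* Fix a real $y$ with $|y-q|\le1$, take $s$ from (4.1), and put $t=x_n-y_n$. For $x'\in U(y',40\delta)$ we have $|G|\ge1/(2N)$ on the circle $|t|=s$. By the argument principle, $G$ has a constant number $d\le2N$ of zeros inside it. They are at distance at least $1/(2N)$ from the circle.

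Let $W(x',t)$ be the monic polynomial with these zeros. On the circle, $(2N)^{-d}\le|W|\le2^d$. The maximum principle for $W/G$ gives $|W|\le2^{d+1}N|G|$ on the disc.

For an integer $J$, let $T_y(x',t)$ be the Weierstrass remainder of $f$ on division by $t^JW$. It is a polynomial in $t$ of degree less than $d+J$, with real holomorphic coefficients. Hermite's formula states that

$$f-T_y=\frac{t^JW(x',t)}{2\pi i}\oint_{|\zeta|=s}\frac{f(x',y_n+\zeta)\,d\zeta}{\zeta^JW(x',\zeta)(\zeta-t)} .$$

Hence $|f-T_y|\le M2^{-J}|G|$ for $|t|\le1/4$, with $M$ independent of $J$. Cauchy's estimates give $\|f-T_y\|_N\le M2^{-J}$ on $B(y,\delta)$. For controlled $J$, they also give controlled bounds on the coefficients of $T_y$. These coefficients have controlled complexity, since $T_y(x',\cdot)$ is the unique polynomial of degree less than $d+J$ such that $|f-T_y|\le C|t^JG|$ on $|t|\le s$ for some $C$.

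Cover the closure of $B(q,1)$ by a controlled number of balls $B(y,\delta/2)$ centered in it. Divide the functions $\max(0,1-|x-y|^2/\delta^2)^{N+1}$ by their sum to obtain a partition of unity $\psi_y$. For a sufficiently large controlled $J$, the function $f^*=\sum_y\psi_yT_y$ has the stated properties, with the $\chi_\beta$ of the form $\psi_y(x)(x_n-y_n)^j$. ∎

The recovery lemma concerns relative errors. Call a holomorphic map $w$ on $U(0,\tau)$ *steady* for a set of polynomials if every member $P$ satisfies

$$|P(w(\zeta))-P(w(0))|\le\tfrac12|P(w(0))|\quad\text{on } U(0,\tau).$$

Closing a family under differentiation is a device familiar from Thom's lemma and from Cohen [6]. The control of root differences follows ideas used in equisingularity theory [16] and for complex cells [5].

**Lemma 4.4.** Let $\mathcal P$ be a set of at most $N$ real polynomials $P(w,t)$, in at most $N$ variables and of degree at most $N$, closed under $\partial_t$. There is a set $\mathcal P'$ of real polynomials in $w$, controlled in number and degree and containing the coefficients in $t$ of all members of $\mathcal P$, with the following property.

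Let $w(\zeta)$ and $u(\zeta)$ be real holomorphic on $U(0,\tau)$, with $w$ steady for $\mathcal P'$, $u(0)=1$ and $|u-1|\le1$. Put $w_0=w(0)$. Let $t_0\in R$, $P_*\in\mathcal P$ and $0<\lambda\le1$, and suppose that at $(w_0,t_0)$

$$\partial_tP_*\ne0,\qquad \lambda\,|P_*\,\partial_tP|\le|P\,\partial_tP_*|\quad\text{for all }P\in\mathcal P. \tag{4.3}$$

Then on $U(0,\tau\lambda^2/M)$ there is a real holomorphic $t(\zeta)$ with $t(0)=t_0$, such that $(w,t)$ is steady for $\mathcal P$ and $P_*(w,t)=u\,P_*(w_0,t_0)$.

*Proof:* Consider every way of discarding some members of $\mathcal P$ and truncating the others at chosen degrees in $t$. Let the product of the truncations have degree $d$, leading coefficient $\ell$, and roots $\xi_1,\dots,\xi_d$. By symmetry in the roots,

$$\ell^{2d}\prod_{i<j}\bigl(T-(\xi_i-\xi_j)^2\bigr)=\sum_\nu e_\nu(w)T^\nu$$

for polynomials $e_\nu$. Let $\mathcal P'$ consist of all these $e_\nu$ and all coefficients of members of $\mathcal P$.

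Along a steady map, each member of $\mathcal P'$ vanishes everywhere or nowhere. So each $P(w(\zeta),\cdot)$ is identically zero or has constant degree, and we use the corresponding truncations. The number of pairs of equal roots is also constant, so no multiple root can split. The distinct roots are therefore holomorphic functions on the ball, with constant multiplicity in each $P$.

At a nonzero root $T$ of $\sum e_\nu T^\nu$, the two largest terms have controlled ratio. By steadiness, $\log|T|$ is within a controlled distance of one of the numbers

$$\frac{\log|e_\nu(w_0)/e_{\nu'}(w_0)|}{\nu'-\nu},\qquad \nu\ne\nu',\quad e_\nu(w_0)e_{\nu'}(w_0)\neq0 .$$

There is a controlled number of these, and the ball is connected. So $\log|\xi_i-\xi_j|$ has controlled oscillation for any two distinct roots. By Schwarz's lemma, each root difference and each leading coefficient has relative change at most $M|\zeta|/\tau$.

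There is at least one root, since $\partial_tP_*\ne0$. Let $\xi_1(0)$ be a root nearest to $t_0$, and put

$$t(\zeta,s)=\xi_1(\zeta)+(1+s)(t_0-\xi_1(0)),\qquad |s|\le1 .$$

Since $|\xi_1(0)-\xi_j(0)|\le2|t_0-\xi_j(0)|$, each factor $t(\zeta,s)-\xi_j(\zeta)$ differs from $t_0-\xi_j(0)$ by at most $M(|\zeta|/\tau+|s|)\,|t_0-\xi_j(0)|$. Multiplying the factors gives, for all $P\in\mathcal P$,

$$|P(w(\zeta),t(\zeta,s))-P(w_0,t_0)|\le M_0(|\zeta|/\tau+|s|)\,|P(w_0,t_0)| . \tag{4.4}$$

If $P_*(w_0,t_0)=0$, take $s=0$.

Otherwise put $\kappa=|\partial_tP_*/P_*|/\lambda$, evaluated at $(w_0,t_0)$. By (4.3), $|\partial_t^jP|\le\kappa^j|P|$ there for all $P$ and $j$. Choose $P$ such that $P(w_0,\cdot)$ is not identically zero and vanishes at $\xi_1(0)$. Then $P(w_0,t_0)\ne0$, and Taylor's formula gives

$$1\le e^{\kappa|t_0-\xi_1(0)|}-1 .$$

Thus $H(\zeta,s)=P_*(w(\zeta),t(\zeta,s))/P_*(w_0,t_0)$ satisfies $|H_s(0,0)|=\lambda\kappa|t_0-\xi_1(0)|>\lambda/2$. From (4.4) and Schwarz's lemma,

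$$|H(\zeta,s)-u(\zeta)-H_s(0,0)s|\le2M_0|s|^2+5M_0|\zeta|/\tau .$$

If $|s|=\lambda/(8M_0)$ and $|\zeta|<\tau\lambda^2/(160M_0^2)$, the right side is less than $\lambda|s|/2$. By Rouché's theorem, $H=u$ has a unique solution $s(\zeta)$ inside that circle. It is holomorphic and $s(0)=0$. Steadiness follows from (4.4).

In both cases, $t(\zeta)$ is real for small real $\zeta$ by the implicit function theorem. It is real at all real points by analytic continuation. ∎

The recovered map will have derivative bounds that deteriorate near a certain set. The last lemma shows that this is harmless when the correction is small enough there.

**Lemma 4.5.** From positive integers $r,A$ one can compute $L$ with the following property. Let $\omega:R^n\to[0,1/2]$ be $A$-Lipschitz. Let $E:R^n\to R$ vanish where $\omega=0$. Where $\omega>0$, let $E$ be $C^{r+1}$, with $|E|\le\omega^L$ and $|\partial_e^{r+1}E|\le\omega^{-A}$ for all unit vectors $e$. Then $E$ is $C^r$ on $R^n$ and $\|E\|_r\le1/A$.

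*Proof:* Let $\rho=\omega(x)>0$ and $h=\rho^b$, where the integer $b$ is so large that $A2^{1-b}\le1/2$. On the segment from $x$ to $x+he$,

$$\rho^2\le\rho/2\le\omega\le3\rho/2\le\rho^{1/3}.$$

Taylor's formula and polynomial interpolation on this segment give a computable $C_r$ such that, for $j\le r$,

$$|\partial_e^jE(x)|\le C_r\bigl(h^{-r}\sup|E|+h\sup|\partial_e^{r+1}E|\bigr)\le C_r\bigl(\rho^{L/3-br}+\rho^{b-2A}\bigr).$$

Choose $b$, and then $L$, so that this is at most $\rho^2/A$ for all $\rho\le1/2$. By polarization, all partial derivatives of order at most $r$ are $O(\operatorname{dist}(x,\{\omega=0\})^2)$. So they extend by zero to $\{\omega=0\}$, and $E$ is $C^r$. ∎

Lemma 4.3 produces functions on overlapping balls, so the induction must be stated for such data. Given balls $B_i$ and functions $g_i$ on them, $i\in I$, let $[g](x)\in R^I$ have $i$th entry $g_i(x)$ if $x\in B_i$, and 0 otherwise.

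**Theorem 4.6.** Let $|I|\le N$. For $i\in I$, let $B_i=B(q_i,1)\subseteq R^n$, and let $a_i$ be real holomorphic on $U(q_i,20)$, of complexity at most $N$, with $|a_i|\le N$. Let $Z$ have algebraic complexity at most $N$ and contain $(x,[a](x))$ for all $x\in R^n$. Then there are $C^N$ functions $g_i$ on $B_i$, of controlled algebraic complexity, such that $\|g_i-a_i\|_N\le1/N$ on $B_i$ and $(x,[g](x))\in Z$ for all $x\in R^n$.

*Proof:* We use induction on $n$. For $n=0$ the $a_i$ are real constants, and we take $g=a$.

Let $n\ge1$. Put $\sigma(x)=\{i:x\in B_i\}$, and let $\Sigma$ be the union of the spheres $\partial B_i$.

*Step 1: recovering a point from normalized polynomial values.* Fix a nonempty value $\sigma$ of $\sigma(x)$. Let $\Delta_\sigma$ be the set where it is taken, and choose $q_\sigma\in\Delta_\sigma$. Then $\Delta_\sigma\subseteq B(q_\sigma,2)$. Number the members of $\sigma$ as $1,\dots,l$, and identify $R^l$ with the subspace of $R^I$ where the other coordinates vanish. The map $a=(a_1,\dots,a_l)$ is holomorphic on $U(q_\sigma,19)$.

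By (T), membership of $(x,z)\in R^n\times R^l$ in $Z$ is determined by the signs of a list of polynomials, controlled in number and degree. Add to this list $z_i+2N$ for $i\le l$, and $1-|x-q_j|^2$ for $j\in I$. Let $\mathcal P_l$ be its closure under $\partial_l=\partial/\partial z_l$. Using Lemma 4.4, let $\mathcal P_{i-1}$ be the closure of $\mathcal P_i'$ under $\partial_{i-1}$, ending with $\mathcal P_0=\mathcal P_1'$. Thus $\mathcal P_i$ consists of polynomials in $x,z_1,\dots,z_i$, and it contains $z_i+2N$ if $i\ge1$.

For $Q\in\mathcal Q=\bigcup_i\mathcal P_i$, define

$$\eta_Q=4\sup_{U(q_\sigma,10)}|Q(x,a(x))| .$$

Let $\mathcal Q^+$ consist of those $Q$ with $\eta_Q>0$. For these put $f_Q=Q(x,a(x))/\eta_Q$, and let $f=(f_Q)$. For a vector $v$ indexed by $\mathcal Q^+$, put $\Pi(v)=\prod v_Q$, and set $v_Q=0$ for $Q\notin\mathcal Q^+$. Let $F=\Pi(f)$. On $U(q_\sigma,10)$,

$$|F|\le\tfrac14,\qquad |F|\,\eta_Q\le|Q(x,a(x))|\le\eta_Q\quad(Q\in\mathcal Q). \tag{4.5}$$

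The $f_Q$ are 1-Lipschitz on $U(q_\sigma,9)$ and include equations of the spheres. Hence

$$|F(x)|\le\operatorname{dist}(x,\Sigma)\quad\text{on }\Delta_\sigma. \tag{4.6}$$

For $1\le i\le l$, choose $P_i\in\mathcal P_i$ such that

$$\eta_{\partial_iP_i}>0,\qquad \eta_{P_i}\,\eta_{\partial_iP}\le\eta_P\,\eta_{\partial_iP_i}\quad(P\in\mathcal P_i). \tag{4.7}$$

To do so, take any $P$ with $\eta_P=0<\eta_{\partial_iP}$ if there is one. Otherwise maximize $\eta_{\partial_iP}/\eta_P$ over $\eta_P>0$. The maximum is positive because $z_i+2N\in\mathcal P_i$.

For real $(x,v)$ with $\Pi(v)\ne0$, let $\Gamma(x,v)$ be the point $z\in R^l$, if any, that satisfies

$$\operatorname{sign}Q(x,z)=\operatorname{sign}v_Q\ \ (Q\in\mathcal Q),\qquad P_i(x,z)=\eta_{P_i}v_{P_i}\ \ (1\le i\le l). \tag{4.8}$$

There is at most one such point. Indeed, by Thom's lemma [9, Ch. 2], a sign condition on a univariate family closed under differentiation defines a connected set. Given $z_1,\dots,z_{i-1}$, the derivative $\partial_iP_i$ has a fixed nonzero sign on that set, so (4.8) determines $z_i$. Treating the $\eta_Q$ as real constants, we see that $\Gamma$ has controlled algebraic complexity.

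Now let $x_0\in\Delta_\sigma$ and $\phi=|F(x_0)|>0$. Use $\zeta=(x-x_0,\,v-f(x_0))$ as a complex variable. For $|\zeta|<\phi/2$, the map $\zeta\mapsto x$ is steady for $\mathcal P_0$, and $|v_Q/f_Q(x_0)-1|\le1/2$ for $Q\in\mathcal Q^+$.

By (4.5) and (4.7), condition (4.3) holds at $(x_0,a(x_0))$ for each $\mathcal P_i$, with $P_*=P_i$ and $\lambda=\phi^2$. Apply Lemma 4.4 for $i=1,\dots,l$ in turn. Take $u=v_{P_i}/f_{P_i}(x_0)$ if $P_i\in\mathcal Q^+$, and $u=1$ otherwise. We obtain a real holomorphic map $z(\zeta)$ on $|\zeta|<\phi^{4l+1}/M$, with $z(0)=a(x_0)$, such that $(x,z)$ is steady for $\mathcal Q$.

At real points this map satisfies (4.8), so it equals $\Gamma$. Steadiness for $z_i+2N$ gives $|z_i|\le3N$, and Cauchy's estimates bound its derivatives. Since $\phi\le1/4$, controlled factors can be absorbed into powers of $2\phi$. Thus there is a controlled $A_0$, the same for all $\sigma$, with the following property.

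> **(∗)** Let $x\in\Delta_\sigma$ and $\phi=|F(x)|>0$. Then $\Gamma(x,f(x))=a(x)$. If $v$ is real and $|v-f(x)|\le\phi^{A_0}$, then $\phi/2\le|\Pi(v)|\le2\phi$, the map $\Gamma$ is smooth near $(x,v)$, and $(x,\Gamma(x,v))\in Z$. The partial derivatives of $\Gamma$ of order at most $N+1$ at $(x,v)$ are bounded by $(2\phi)^{-A_0}$.

We now write $f^\sigma,F_\sigma,\Gamma_\sigma$ for the objects belonging to $\sigma$. For each $\sigma$ we fix an index $i(\sigma)\in\sigma$, so that $\Delta_\sigma\subseteq B_{i(\sigma)}$.

*Step 2: a pointwise condition that suffices.* Let $L$ be an integer, to be fixed in this step. Call a point $(x,z,(v^\sigma)_\sigma)$ *admissible* if $\sigma(x)$ is empty, or if the following hold with $\sigma=\sigma(x)$, $v=v^\sigma$ and $\omega=|\Pi(v)|$:

- (a) $\omega\le1/2$ and $\omega\le2\operatorname{dist}(x,\Sigma)$.
- (b) If $\omega=0$, then $(x,z)\in Z$.
- (c) If $\omega>0$, then $\Gamma_\sigma$ is defined and $C^{N+1}$ near $(x,v)$, and its partial derivatives of order at most $N+1$ at that point are bounded by $\omega^{-A_0}$. Moreover $(x,\Gamma_\sigma(x,v))\in Z$ and $|\Gamma_\sigma(x,v)-z|\le\omega^L$.

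For controlled $L$, the admissible set has controlled algebraic complexity.

Suppose we have $C^{N+1}$ functions $\tilde a_i$ on $B_i$ and $\tilde f^\sigma_Q$ on $B_{i(\sigma)}$, of controlled algebraic complexity, such that

$$
\begin{gathered}
\|\tilde a_i-a_i\|_{N+1}\le\frac1{2N},\qquad \|\tilde f^\sigma_Q-f^\sigma_Q\|_{N+1}\le\frac1{2N},\\
(x,[\tilde a](x),[\tilde f](x))\text{ is admissible for every }x .
\end{gathered}\tag{4.9}
$$

Let $\omega(x)$ be the corresponding value of $\omega$, with $\omega(x)=0$ if $\sigma(x)$ is empty. Where $\omega(x)>0$, put

$$E(x)=\Gamma_{\sigma}(x,\tilde f^{\sigma}(x))-[\tilde a](x),\qquad \sigma=\sigma(x),$$

and put $E(x)=0$ elsewhere.

The function $\omega$ has a controlled Lipschitz constant. On a segment missing $\Sigma$, the set $\sigma(x)$ is constant and this follows from (4.9). On a segment meeting $\Sigma$, it follows from (a).

Where $\omega>0$, the map $E$ is $C^{N+1}$ and $|E|\le\omega^L$. By (c), (4.9) and the chain rule, its derivatives of order $N+1$ are at most $M\omega^{-A_0}$. Neither this $M$ nor the Lipschitz constant depends on $L$. We can therefore fix a controlled $A\ge2N$ for which the Lipschitz and derivative hypotheses of Lemma 4.5 hold with $r=N$, and then take $L$ from that lemma.

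Each $E_i$ is now $C^N$, with $\|E_i\|_N\le1/(2N)$. By (b) and (c), the functions $g_i=\tilde a_i+E_i$ satisfy the theorem. It remains to achieve (4.9).

*Step 3: lowering the dimension.* There is a controlled $L'$ such that a point with $x\in\Delta_\sigma$, and with $z_i=0$ for $i\notin\sigma$, is admissible whenever

$$|z_i-a_i(x)|\le|F_\sigma(x)|^{L'}\ \ (i\in\sigma),\qquad |v^\sigma_Q-f^\sigma_Q(x)|\le|F_\sigma(x)|^{L'}\ \ (Q\in\mathcal Q^+). \tag{4.10}$$

To see this, put $\phi=|F_\sigma(x)|$. If $\phi=0$, then $\omega=0$ and $z=[a](x)$. If $\phi>0$ and $L'$ is large, then (∗) applies, and (a) follows from (4.5) and (4.6). By the mean value theorem,

$$|\Gamma_\sigma(x,v^\sigma)-z|\le M\phi^{L'-A_0}\le(\phi/2)^L\le\omega^L,$$

which gives the remaining part of (c).

Put $G_i=\prod_{\sigma\ni i}F_\sigma^{L'}$. Its factors $f_Q^\sigma$ are bounded by 1 on $U(q_i,8)$. By Lemma 4.1, each has supremum in modulus at least $1/M$ on $U(q_\sigma,1)\subseteq U(q_i,2)$. So Lemma 4.2 gives one direction for all the $G_i$. Choose orthonormal coordinates with this direction last.

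Apply Lemma 4.3 to every pair $(a_i,G_i)$ and $(f_Q^\sigma,G_{i(\sigma)})$, using one sufficiently large controlled integer in place of $N$. The approximations (4.2) satisfy (4.10), and their $C^{N+1}$ errors are at most $1/(4N)$.

Collect all the resulting functions $b_\beta$, and attach to each the ball $B(q'_\beta,2\delta)\subseteq R^{n-1}$. For a real vector $y=(y_\beta)$, let $\Theta(x,y)$ be the list of sums (4.2) with $y_\beta$ in place of $b_\beta(x')$, each sum being set to zero outside its own ball $B_i$. Define

$$Z'=\{(x',y):\ (x,\Theta(x,y))\text{ is admissible for all }x_n\in R\}.$$

This set has controlled algebraic complexity. By (4.10), it contains $(x',[b](x'))$ for every $x'$.

After dilating $x'$ by $1/(2\delta)$, the $b_\beta$ and $Z'$ satisfy the hypotheses of the theorem in dimension $n-1$, for every $N'$ above a controlled bound. Let $\tilde b_\beta$ be the functions given by the induction hypothesis, and substitute them for the $b_\beta$ in (4.2). Call the results $\tilde a_i$ and $\tilde f_Q^\sigma$.

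For $N'\ge N+1$ these functions are $C^{N+1}$, because $\chi_\beta$ vanishes for $|x'-q'_\beta|\ge\delta$. For a sufficiently large controlled $N'$, the substitution changes each sum by at most $1/(4N)$ in the $C^{N+1}$ norm. Their algebraic complexity is controlled, and admissibility holds by the definition of $Z'$. This proves (4.9) and completes the induction. ∎

*Proof of Theorem 2.2:* Cover $D$ by a controlled number of balls $B_\nu$ of radius $1/(20N)$ centered in $D$, and attach a copy of each component of $c$ to each ball. Impose on the values $z_\nu\in R^m$ the conditions

$$z_\nu=z_{\nu'}\ \text{ if }x\in B_\nu\cap B_{\nu'},\qquad (x,z_\nu)\in Z\ \text{ if }x\in B_\nu\cap D .$$

Dilate by $20N$ and apply Theorem 4.6 with a sufficiently large controlled integer. The resulting functions agree on overlaps, so they define the required map $g$ near $D$. Every bound in the construction was computed from $N$ and $n\le N$, which gives $K(N)$. ∎

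## 5. Choice of the perturbations

An $r$-stable instance is also $(r+1)$-stable. We now show that the converse fails for every $r$, already for two equations in two variables. Thus Theorem 3.2 covers strictly more than the 0-stable problems considered in [10, 11].

**Example 5.1.** Let $r\ge1$, identify $R^2$ with $\mathbb C$, and consider the equation

$$c(x)=x_2^{\,r}(x_1+ix_2)^{r+1}=0,\qquad x\in[-1,1]^2 .$$

Its feasibility is $r$-stable but not $(r-1)$-stable.

Suppose $g$ has no zero in $D$ and $\|g-c\|_r$ is small. Then $h=g/(x_1+ix_2)^{r+1}$ has winding number $-(r+1)$ on $\partial D$, so $\operatorname{Re}h$ has at least $2r+2$ zeros there. But $h$ is $C^r$-close to $x_2^r$ along each edge. So $\operatorname{Re}h$ has no zero on the horizontal edges and, by Rolle's theorem, at most $r$ on each vertical edge. This contradiction proves $r$-stability.

Now let $\psi$ be a smooth real function supported in $[-1,1]$, with $\psi(0)=1$, and put

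$$g_\rho=\bigl(x_2^{\,r}+i\rho^r\psi(x_2/\rho)\bigr)\bigl(x_1+2\psi(x_2/\rho)+ix_2\bigr)^{r+1}.$$

Neither factor vanishes in $D$. The difference $g_\rho-c$ is supported in $|x_2|\le\rho$, where its derivatives of order $j<r$ are $O(\rho^{r-j})$. Hence $\|g_\rho-c\|_{r-1}\to0$ as $\rho\to0$.

Both properties persist if $c$ is multiplied by a complex-valued elementary function without zeros.

For counting solutions the difference is larger. A solvable system $c(x)=0$ can be made to vanish on a whole neighborhood of a solution by a uniformly small change. So no upper bound on its number of solutions is ever 0-stable, whereas Theorem 3.2 certifies every such bound that is stable in some $C^r$ norm.

One might hope to require stability only under changes of the right-hand sides, or under polynomial perturbations of a fixed degree. For problem (1.2), this would be as hard as removing the exceptional case from (1.1) altogether, and so would include testing elementary constants for zero.

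**Theorem 5.2.** Fix $d\ge0$. Suppose a procedure for (1.2) with $k=1$ never errs, and stops on every instance that is feasible after the addition to $c$ of any polynomial map of degree at most $d$. Then problem (1.1) is decidable for all elementary constraints.

*Proof:* Write an instance of (1.1) as $(c,S)$. Choose a rational polynomial $w$ with $w(1)=1$ and with $d+1$ distinct zeros in $[-1,0]$. Introduce a variable $y\in[-1,1]$, and put

$$\hat c(x,y)=w(y)c(x),\qquad \hat S=\{y=1,\ (x,z)\in S\}\cup\{w(y)=0,\ z\ne0\}.$$

The new instance is feasible exactly when the old one is. A nonzero polynomial map of degree at most $d$ cannot vanish on $d+1$ parallel slices of the box, so adding it makes the new instance feasible. Hence the procedure stops on $(\hat c,\hat S)$ if $(c,S)$ is feasible.

If $(c,S)$ is infeasible, it is 0-stable and Algorithm 2.3 stops on it. Running the two computations together decides (1.1). ∎

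## 6. Summary and directions for further work

We have shown that elementary constraints on a box can be replaced by semialgebraic ones of computably bounded complexity, close in any prescribed $C^r$ norm, without leaving a given semialgebraic set. The resulting algorithm decides every stable instance of (1.2). For (1.1), it can fail to stop only on feasible systems that are $C^\infty$ limits of infeasible ones. Equations therefore admit a finite termination theorem with the same kind of exception that Schnabel found for inequalities.

The proof of Theorem 2.2 uses exp and arctan only through (B). It applies to any expansion of the real field with such a computable bound. Binyamini [4] has proved bounds of this kind for restricted solutions of polynomial differential systems.

Three questions remain. The first is efficiency: our bound $K$ is far too large for computation, and we do not know its best possible order. The second is whether stability under perturbations that are small on a complex neighborhood suffices. Our replacements are only finitely differentiable, so they do not settle this. The third is whether smooth stability suffices for sentences with alternating quantifiers. The proof above rotates the coordinates after Lemma 4.2, which is not permitted when the order of the variables matters.
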